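\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{{\rm E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\MV}{\operatorname{MV}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\bfzero}{\bm{0}}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfk}{\bm{k}}
\newcommand{\bfp}{\bm{p}}
\newcommand{\bfq}{\bm{q}}
\newcommand{\bfr}{\bm{r}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfC}{\bm{C}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bftheta}{\bm{\theta}}
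\newcommand{\bfTheta}{\bm{\Theta}}

\begin{document}

\title[The Legendre transform of the max-CF]{The Legendre transform of the max-characteristic function: random assignments and multivariate order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The max-characteristic function of a nonnegative and integrable random vector in $\R^d$ is convex. We show that the moments of its Legendre transform are, up to explicit constants, the expected optimal values of multiplicative assignment problems whose rows are independent copies of the vector. It follows that, for any integrable cost, optimally matching $n$ independent and identically distributed points with $n$ fixed points has the same expected cost per point as transporting their distribution to the fixed points with flat Dirichlet weights. Ratios of optimal values define multivariate order statistics. If the components of the vector are positive, and they and their ratios have no atoms, each of these statistics cuts the orthant into $d+1$ cells whose probabilities follow a Dirichlet law that does not depend on the underlying distribution.
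\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Univariate order statistics obey exact formulas. Their expectations are integrals of the quantile function, and a continuous distribution function (df) turns them into beta variables. Multivariate extreme-value theory usually orders a sample component by component, and then the second property is lost: the probability of the box below the componentwise maximum has a law that depends on the copula.

We recover both kinds of formulas in every dimension by answering a question about the \textit{max-characteristic function} (max-CF) of Falk and Stupfler \cite{FS17}. For a random vector $\bfZ=(Z_1,\dots,Z_d)$ with nonnegative and integrable components, this is the function
\[
\varphi_{\bfZ}(\bfx)=\EE\{\max(1,x_1Z_1,\dots,x_dZ_d)\},\qquad \bfx\ge\bfzero\in\R^d.
\]
It determines the df $F$ of $\bfZ$, and it is convex. What, then, does its Legendre transform say about $\bfZ$? We change the sign of the transform and study the concave function
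\[
\Lambda_{\bfZ}(\bfp)=\inf_{\bfx\ge\bfzero}\{\varphi_{\bfZ}(\bfx)-\bfp\cdot\bfx\},\qquad \bfp\ge\bfzero\in\R^d.
\]
The dot denotes the scalar product. Other operations on vectors, and inequalities between them, are componentwise.

We first locate the set on which $\Lambda_{\bfZ}$ is finite. If $\bfW$ is a nonnegative and integrable random vector in $\R^m$ and $x^+=\max(x,0)$, then $h_{\bfW}(\bfx)=\EE\{\max_j(x_j^+W_j)\}$, $\bfx\in\R^m$, is the support function of the compact convex set
\[
K_{\bfW}=\{\bfp\ge\bfzero:\ \bfp\cdot\bfx\le h_{\bfW}(\bfx)\mbox{ for all }\bfx\ge\bfzero\}.
\]
This is the \textit{max-zonoid} of Molchanov \cite{Mol08}. If all $\EE(W_j)$ equal one, then $\bfW$ generates the $D$-norm $\norm{\bfx}_D=\EE\{\max_j(|x_j|W_j)\}$, and $K_{\bfW}$ is the nonnegative part of the unit ball of the dual norm. For the case $\bfW=(1,\bfZ)$ see also \cite{FS19,MS10}.

\begin{lemma}\label{lem:basic}
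Let $\bfZ$ be nonnegative and integrable.
\begin{enumerate}
\item[(i)] We have $0\le\Lambda_{\bfZ}\le1$ on $K_{\bfZ}$, and $\Lambda_{\bfZ}=-\infty$ on $[0,\infty)^d\setminus K_{\bfZ}$.
\item[(ii)] $K_{(1,\bfZ)}=\{(p_0,\bfp):\ \bfp\in K_{\bfZ},\ 0\le p_0\le\Lambda_{\bfZ}(\bfp)\}$.
\item[(iii)] If $\varphi_{\bfZ}$ is differentiable at $\bfx>\bfzero$, then $\Lambda_{\bfZ}\{\nabla\varphi_{\bfZ}(\bfx)\}=F(1/\bfx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\varphi_{\bfZ}(\bfzero)=1$, the bounds $h_{\bfZ}\le\varphi_{\bfZ}\le1+h_{\bfZ}$ and the homogeneity of $h_{\bfZ}$. By continuity and homogeneity, it suffices to test the inequalities defining $K_{(1,\bfZ)}$ at the points $(1,\bfx)$. There they read $p_0+\bfp\cdot\bfx\le\varphi_{\bfZ}(\bfx)$, which gives (ii). Finally, convexity yields
\[
\Lambda_{\bfZ}\{\nabla\varphi_{\bfZ}(\bfx)\}=\varphi_{\bfZ}(\bfx)-\bfx\cdot\nabla\varphi_{\bfZ}(\bfx)=\frac{\partial}{\partial t}\{t\varphi_{\bfZ}(\bfx/t)\}\Big|_{t=1},
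\]
and this is $F(1/\bfx)$ by the inversion formula of \cite[Section 2.2]{FS17}.
\end{proof}

\begin{rem}\upshape
Let $d=1$ and let $Z>0$ have quantile function $q$. For $u\in(0,1)$ we have $\varphi_Z(x)\ge u+x\int_u^1q(v)\,dv$, with equality at $x=1/q(u)$. Hence $\Lambda_Z$ is the inverse of $u\mapsto\int_u^1q(v)\,dv$, a rescaled and reflected Lorenz curve. For independent copies $Z^{(1)},\dots,Z^{(n)}$ of $Z$ we obtain
\begin{equation}\label{eq:univ}
n\int_0^{\EE(Z)}\Lambda_Z(p)^{n-1}\,dp=n\int_0^1u^{n-1}q(u)\,du=\EE\Bigl(\max_{1\le i\le n}Z^{(i)}\Bigr).
\end{equation}
\end{rem}

In higher dimensions, the maximum in \eqref{eq:univ} is replaced by the value of an assignment problem. Let $\bfZ^{(1)},\bfZ^{(2)},\dots$ be independent copies of $\bfZ$ and put $Z_0=Z_0^{(i)}=1$. Let $\bfk=(k_0,\dots,k_d)$ be a vector of nonnegative integers with sum $|\bfk|=n$. An \textit{assignment of type $\bfk$} is a map $\sigma:\{1,\dots,n\}\to\{0,\dots,d\}$ that takes each value $j$ exactly $k_j$ times. We set
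\[
M_{\bfk}=M_{\bfk}(\bfZ)=\max_{\sigma\text{ of type }\bfk}\ \prod_{i=1}^nZ^{(i)}_{\sigma(i)}.
\]
One may think of $n$ candidates, of $k_j$ posts of kind $j\ge1$, and of $Z_j^{(i)}$ as the ability of candidate $i$ for such a post; $k_0$ candidates are turned down. Our answer to the above question is the identity
\begin{equation}\label{eq:main}
\EE(M_{\bfk})=\frac{n!}{k_0!\,\prod_{j=1}^d(k_j-1)!}\int_{K_{\bfZ}}\Lambda_{\bfZ}(\bfp)^{k_0}\prod_{j=1}^dp_j^{k_j-1}\,d\bfp,
\end{equation}
where $0^0=1$. It holds for $k_0\ge0$, $k_1,\dots,k_d\ge1$ and every nonnegative and integrable $\bfZ$, however its components depend on each other.

\begin{exam}\upshape
Let $\lambda>1$ and $t=1-1/\lambda$. Multiplying $d$ independent Fr\'echet variables of index $\lambda$ by $G^{1/\lambda}$, where $G$ is an independent gamma variable of shape $t$, gives a vector $\bfZ$ with df $F(\bfy)=(1+\sum_jy_j^{-\lambda})^{-t}$. Its max-CF is
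\[
\varphi_{\bfZ}(\bfx)=1+\int_1^\infty\{1-F(u/\bfx)\}\,du=\Bigl(1+\sum_{j=1}^dx_j^\lambda\Bigr)^{1/\lambda}.
\]
By H\"older's inequality, $K_{\bfZ}=\{\bfp\ge\bfzero:\sum_jp_j^{1/t}\le1\}$ and $\Lambda_{\bfZ}(\bfp)=(1-\sum_jp_j^{1/t})^t$ on this set. The substitution $p_j=w_j^t$ turns \eqref{eq:main} into a Dirichlet integral, and so
\[
\EE(M_{\bfk})=\frac{n!}{\Gamma(1+tn)}\prod_{j=0}^d\frac{\Gamma(1+tk_j)}{k_j!}.
\]
\end{exam}

The model for \eqref{eq:main} is the theorem of Vitale \cite{Vit91} that the expected absolute determinant of an $n\times n$ matrix with independent and identically distributed (iid) integrable rows is $n!$ times the volume of a zonoid; see also Koshevoy and Mosler \cite{KM98}. We follow its strategy, with simplices in place of segments. For entries in $\{0,1\}$, the link between volumes of sums of simplices and matchings is due to Postnikov \cite{Pos09}, with a precursor in Stanley and Pitman \cite{SP02}.

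The best known exact results on random assignments concern independent exponential costs. The mean was established in \cite{LW04,NPS05}, and W\"astlund \cite{Was26} recently obtained a recursion for the moment generating function. For a central limit theorem with independent costs see Mordant \cite{Mor26}. Our formulas require iid rows but allow arbitrary margins and arbitrary dependence within a row. To our knowledge, Theorems \ref{theo:main}, \ref{theo:transport} and \ref{theo:order} below are new.

In Section \ref{sec:moments} we prove \eqref{eq:main} and draw some first conclusions. Section \ref{subsec:transport} contains an additive version: for iid integrable rows, the mean of the usual assignment problem is an average of optimal transport costs of the underlying distribution. In Section \ref{subsec:order} we show that ratios of the variables $M_{\bfk}$ behave like order statistics. In particular, $F$ maps them to beta variables, provided that the components of $\bfZ$ are positive and that they and their ratios have no atoms.

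\section{Moments of the Legendre transform}\label{sec:moments}

Denote by $\MV(B_1,\dots,B_n)$ the mixed volume of nonempty compact convex sets in $\R^n$, normalized by $\MV(B,\dots,B)=\vol(B)$. We use the following facts; see Schneider \cite[Section 5.1]{Sch14}. The mixed volume is symmetric and continuous, and it is increasing and positively homogeneous in each argument. For segments of lengths $a_1,\dots,a_n$ on the $n$ different coordinate axes it equals $a_1\cdots a_n/n!$. Finally, it is the integral of the support function of $B_1$ with respect to a finite measure on the unit sphere that depends only on $B_2,\dots,B_n$.

We write $\bfe_j$ for the unit vectors and $\mathcal S_n$ for the set of permutations of $\{1,\dots,n\}$.

\begin{lemma}\label{lem:mixed}
Let $\bfW^{(1)},\dots,\bfW^{(n)}$ be independent, nonnegative and integrable random vectors in $\R^n$. Then
\[
\EE\Bigl(\max_{\tau\in\mathcal S_n}\prod_{i=1}^nW^{(i)}_{\tau(i)}\Bigr)=n!\,\MV(K_{\bfW^{(1)}},\dots,K_{\bfW^{(n)}}).
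\]
If they are all distributed as $\bfW$, the right-hand side is $n!\vol(K_{\bfW})$.
\end{lemma}

\begin{proof}
For $\bm w\ge\bfzero$ let $\Delta(\bm w)$ be the convex hull of $\bfzero,w_1\bfe_1,\dots,w_n\bfe_n$. We claim that a nonnegative matrix $(w_{ij})$ with rows $\bm w_1,\dots,\bm w_n$ satisfies
\begin{equation}\label{eq:det}
n!\,\MV\{\Delta(\bm w_1),\dots,\Delta(\bm w_n)\}=\max_{\tau\in\mathcal S_n}\prod_{i=1}^nw_{i\tau(i)}.
\end{equation}
By continuity we may assume that all entries are positive. For each $\tau$, the simplex $\Delta(\bm w_i)$ contains the segment from $\bfzero$ to $w_{i\tau(i)}\bfe_{\tau(i)}$. Monotonicity therefore gives ``$\ge$''.

Next, apply the duality theorem for the assignment problem \cite[Chapter 17]{Schr03} to the matrix $(\log w_{ij})$. It provides $u_i,v_j>0$ such that $w_{ij}\le u_iv_j$ for all $i,j$ and such that $\prod_iu_i\prod_jv_j$ equals the maximum in \eqref{eq:det}. Thus $\Delta(\bm w_i)\subset u_i\Delta(\bm v)$, and the left-hand side of \eqref{eq:det} is at most
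\[
n!\vol\{\Delta(\bm v)\}\prod_{i=1}^nu_i=\prod_{j=1}^nv_j\prod_{i=1}^nu_i.
\]
This proves \eqref{eq:det}.

The support function of $\Delta(\bfW^{(i)})$ is $\bfx\mapsto\max_j(x_j^+W_j^{(i)})$, and its expectation is the support function of $K_{\bfW^{(i)}}$. Insert the random rows in \eqref{eq:det} and integrate over $\bfW^{(1)}$, keeping the other rows fixed. By the integral representation of the mixed volume and Fubini's theorem, this replaces $\Delta(\bfW^{(1)})$ by $K_{\bfW^{(1)}}$. Treating the remaining rows in turn gives the assertion.
\end{proof}

\begin{theorem}\label{theo:main}
Let $\bfZ$ be a nonnegative and integrable random vector in $\R^d$. Then \eqref{eq:main} holds for all integers $k_0\ge0$ and $k_1,\dots,k_d\ge1$, where $n=|\bfk|$.
\end{theorem}

\begin{proof}
Suppose first that $k_0\ge1$. Split $\{1,\dots,n\}$ into blocks $I_0,\dots,I_d$ of sizes $k_0,\dots,k_d$, and define $\bfW$ in $\R^n$ by $W_l=Z_j$ for $l\in I_j$. Every permutation induces an assignment of type $\bfk$, and all such assignments arise in this way. Hence Lemma \ref{lem:mixed} gives
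\begin{equation}\label{eq:vol}
\EE(M_{\bfk})=n!\vol(K_{\bfW}).
\end{equation}

For $\bfy\ge\bfzero\in\R^n$ we have $h_{\bfW}(\bfy)=h_{(1,\bfZ)}(x_0,\dots,x_d)$ with $x_j=\max_{l\in I_j}y_l$. When these block maxima and $\bfq\ge\bfzero$ are given, $\bfq\cdot\bfy$ is largest if $\bfy$ is constant on each block. Consequently,
\[
K_{\bfW}=\Bigl\{\bfq\ge\bfzero:\ \Bigl(\sum_{l\in I_0}q_l,\dots,\sum_{l\in I_d}q_l\Bigr)\in K_{(1,\bfZ)}\Bigr\}.
\]
The sum of the coordinates maps Lebesgue measure on $[0,\infty)^k$ to the measure with density $p^{k-1}/(k-1)!$. We thus obtain
\begin{equation}\label{eq:lift}
\EE(M_{\bfk})=n!\int_{K_{(1,\bfZ)}}\prod_{j=0}^d\frac{p_j^{k_j-1}}{(k_j-1)!}\,dp_0\cdots dp_d.
\end{equation}
By Lemma \ref{lem:basic}(ii), integrating out $p_0$ yields \eqref{eq:main}.

If $k_0=0$, there is no block $I_0$. The same argument with $K_{\bfZ}$ in place of $K_{(1,\bfZ)}$ then gives \eqref{eq:main} directly.
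\end{proof}

An integrable univariate distribution is determined by its sequence of expected sample maxima; see Hoeffding \cite{Hoe53} and Chan \cite{Cha67}. For nonnegative variables with positive mean, this is the case $d=1$ of the next result.

\begin{cor}
Let $\bfZ,\bfZ'$ be nonnegative and integrable random vectors in $\R^d$, with $\EE(Z_j)>0$ for all $j$. If $\EE\{M_{\bfk}(\bfZ)\}=\EE\{M_{\bfk}(\bfZ')\}$ for all $\bfk\ge\bfone$ with $k_1=1$, then $\bfZ$ and $\bfZ'$ have the same distribution.
\end{cor}

\begin{proof}
Project Lebesgue measure on $K_{(1,\bfZ)}$ by deleting the coordinate $p_1$. By \eqref{eq:lift}, the given expectations determine all moments of the image measure. As this measure has compact support, they determine its density almost everywhere. The density is the length of the fiber of $K_{(1,\bfZ)}$ in direction $\bfe_1$, and every nonempty fiber is an interval starting at zero. Hence $K_{(1,\bfZ)}$ and $K_{(1,\bfZ')}$ agree up to a null set.

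The first set contains $\bfzero$, $\bfe_0$ and all $\EE(Z_j)\bfe_j$, so both have positive volume. Being compact and convex, they coincide. Thus $\varphi_{\bfZ}=\varphi_{\bfZ'}$, and \cite[Lemma 1.1]{FS17} completes the proof.
\end{proof}

For $k_0=0$, formula \eqref{eq:main} attaches the same number to all generators of a $D$-norm. In the square case, this number is tied to the corresponding max-stable distribution by sharp bounds.

\begin{cor}
Let $\bfZ$ generate the $D$-norm $\norm\cdot_D$ on $\R^d$, and let $\bm\eta$ have the max-stable df $\exp(-\norm{\bfx}_D)$, $\bfx\le\bfzero$. Then
\[
d!\ \le\ \EE(M_{(0,1,\dots,1)})\,\EE(|\eta_1\cdots\eta_d|)\ \le\ \Bigl(\frac\pi4\Bigr)^d\Bigl\{\frac{d!}{\Gamma(1+d/2)}\Bigr\}^2.
\]
The lower bound is attained by $\norm\cdot_1$ and $\norm\cdot_\infty$, and the upper bound by $\norm\cdot_2$.
\end{cor}

\begin{proof}
Let $B$ be the unit ball of $\norm\cdot_D$ and $B^\circ$ its polar set. Theorem \ref{theo:main} gives $\EE(M_{(0,1,\dots,1)})=d!\,2^{-d}\vol(B^\circ)$, while Fubini's theorem gives
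\[
\EE(|\eta_1\cdots\eta_d|)=\int_{[0,\infty)^d}\exp(-\norm{\bfx}_D)\,d\bfx=d!\,2^{-d}\vol(B).
\]
The body $B$ is symmetric about every coordinate hyperplane. For such bodies,
\[
4^d/d!\le\vol(B)\vol(B^\circ)\le\pi^d/\Gamma(1+d/2)^2
\]
by Saint-Raymond's theorem \cite{SR81} and the Blaschke--Santal\'o inequality \cite[Chapter 10]{Sch14}. The cross-polytope and the cube give equality on the left, and the Euclidean ball gives equality on the right.
\end{proof}

\begin{rem}\upshape
Mixing two distributions amounts to taking a Minkowski combination of their max-zonoids. By \eqref{eq:vol} and the Brunn--Minkowski inequality, $\{\EE(M_{\bfk})\}^{1/n}$ is therefore a concave function of the distribution of $\bfZ$. For finitely supported distributions this also follows from the work of Br\"and\'en and Huh \cite{BH20} on Lorentzian polynomials.
\end{rem}

\subsection{A transport formula for random assignments}\label{subsec:transport}

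Raising all entries to a positive power does not change an optimal assignment. By letting the power tend to zero, we pass from products to sums.

Let $\bfC=(C_1,\dots,C_n)$ be an integrable random vector of costs, which may have either sign. For a probability vector $\bftheta=(\theta_1,\dots,\theta_n)$ put
\[
T(\bftheta)=\inf\EE(C_J),
\]
where the infimum is over all couplings of $\bfC$ with a random index $J$ such that $\Pr(J=j)=\theta_j$ for all $j$. The Kantorovich duality theorem \cite[Theorem 5.10]{Vil09} states here that
\begin{equation}\label{eq:dual}
T(\bftheta)=\sup_{\bfu\in\R^n}\Bigl[\EE\Bigl\{\min_{1\le j\le n}(C_j+u_j)\Bigr\}-\bftheta\cdot\bfu\Bigr].
\end{equation}

\begin{theorem}\label{theo:transport}
Let $\bfC^{(1)},\dots,\bfC^{(n)}$ be independent copies of an integrable random vector $\bfC$ in $\R^n$. Let $\bfTheta$ be uniformly distributed on the simplex of probability vectors in $\R^n$. Then
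\[
\EE\Bigl(\min_{\tau\in\mathcal S_n}\frac1n\sum_{i=1}^nC^{(i)}_{\tau(i)}\Bigr)=\EE\{T(\bfTheta)\}.
\]
\end{theorem}

\begin{proof}
Replacing $\bfC$ by another integrable vector $\bfC'$ changes either side by at most $\EE(\norm{\bfC-\bfC'}_\infty)$; for the right-hand side this follows from \eqref{eq:dual}. By truncation we may thus assume that $\norm{\bfC}_\infty\le b$ for a constant $b$.

Put $A=\min_\tau\sum_iC^{(i)}_{\tau(i)}$ and $\bfW=\exp(-s\bfC)$ with $s>0$. For a probability vector $\bftheta$ and $r\ge0$, the point $r\bftheta$ belongs to $K_{\bfW}$ if and only if $r$ is at most
\[
\rho_s(\bftheta)=\inf_{\bfx>\bfzero}\frac{h_{\bfW}(\bfx)}{\bftheta\cdot\bfx}
=\inf_{\bfu\in\R^n}\frac{\EE[\exp\{-s\min_j(C_j+u_j)\}]}{\sum_j\theta_j\exp(-su_j)}.
\]
In the coordinates $\bfp=r\bftheta$, Lebesgue measure on $[0,\infty)^n$ is the product of $r^{n-1}\,dr/(n-1)!$ and the distribution of $\bfTheta$. Lemma \ref{lem:mixed} therefore gives
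\begin{equation}\label{eq:laplace}
\EE(e^{-sA})=n!\vol(K_{\bfW})=\EE\{\rho_s(\bfTheta)^n\}.
\end{equation}

Both in $\rho_s$ and in \eqref{eq:dual} we can restrict $\bfu$ to $[0,2b]^n$. Indeed, both objective functions are unchanged when a constant is added to all $u_j$, so we may take $\min_ju_j=0$. Replacing each $u_j$ by $\min(u_j,2b)$ then leaves $\min_j(C_j+u_j)$ unchanged and can only improve either objective.

A Taylor expansion shows that the ratio in $\rho_s(\bftheta)$ is
\[
1-s\Bigl[\EE\Bigl\{\min_j(C_j+u_j)\Bigr\}-\bftheta\cdot\bfu\Bigr]+O(s^2)
\]
as $s\downarrow0$, uniformly in $\bftheta$ and $\bfu\in[0,2b]^n$. Hence $\rho_s(\bftheta)=1-sT(\bftheta)+O(s^2)$ uniformly in $\bftheta$. Comparing the terms of order $s$ in \eqref{eq:laplace} gives $\EE(A)=n\,\EE\{T(\bfTheta)\}$.
\end{proof}

To state this in terms of point sets, write $T_c(P,Q)$ for the infimum of $\EE\{c(X,X')\}$ over all couplings of $X\sim P$ and $X'\sim Q$. Let $P_n$ be the empirical measure of an iid sample of size $n$ from $P$.

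\begin{cor}\label{cor:matching}
Let $P$ be a distribution on a Polish space, let $c$ be a measurable cost function, and let $y_1,\dots,y_n$ be points such that each $c(\cdot,y_j)$ is $P$-integrable. Then
\[
\EE\Bigl\{T_c\Bigl(P_n,\frac1n\sum_{j=1}^n\delta_{y_j}\Bigr)\Bigr\}=\EE\Bigl\{T_c\Bigl(P,\sum_{j=1}^n\Theta_j\delta_{y_j}\Bigr)\Bigr\}.
\]
In particular, the left-hand side is a convex function of $P$ on the set of distributions satisfying the integrability condition.
\end{cor}

\begin{proof}
Apply Theorem \ref{theo:transport} to $C_j=c(X,y_j)$ with $X\sim P$. By Birkhoff's theorem, the transport cost on the left is attained by a permutation. The transport cost on the right is $T(\bfTheta)$, because any coupling of $\bfC$ and $J$ extends to $X$ if $J$ is drawn from its conditional law given $\bfC$. Convexity holds because \eqref{eq:dual} is a supremum of affine functions of $P$.
\end{proof}

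On average, sampling from one measure thus has exactly the same effect as applying the Bayesian bootstrap of Rubin \cite{Rub81} to the other. By conditioning, Corollary \ref{cor:matching} extends to random points $y_j$ that are independent of the sample and of $\bfTheta$, provided that $\EE\{|c(X,y_j)|\}<\infty$. This covers the matching of two independent samples of equal size.

As a check on Theorem \ref{theo:transport}, we derive from it Parisi's formula, which was first proved in \cite{LW04,NPS05}.

\begin{exam}\upshape
Let $C_1,\dots,C_n$ be independent standard exponential variables. Since $T$ is symmetric, it suffices to consider $\theta_1>\dots>\theta_n>\theta_{n+1}=0$. Put $s_j=\sum_{l=j}^nl(\theta_l-\theta_{l+1})$, so that $1=s_1>\dots>s_{n+1}=0$. Choose $u_1<\dots<u_n<u_{n+1}=\infty$ with $j(u_{j+1}-u_j)=\log(s_j/s_{j+1})$.

The variable $\min_j(C_j+u_j)$ has the survival function $S(t)=\exp\{-\sum_j(t-u_j)^+\}$. We have $S(u_j)=s_j$, and $S'=-jS$ on $(u_j,u_{j+1})$. The index $J$ at which the minimum is attained satisfies $\Pr(J=j)=\int_{u_j}^\infty S(t)\,dt=\theta_j$. It is therefore optimal by \eqref{eq:dual}, and
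\[
T(\bftheta)=\sum_{j=1}^n\int_{\R}(t-u_j)^+S(t)\,dt=\sum_{j=1}^n\frac1j\int_{s_{j+1}}^{s_j}(-\log s)\,ds.
\]

The map from $\bftheta$ to $(s_2,\dots,s_n)$ is an affine bijection onto $\{1>s_2>\dots>s_n>0\}$. If $\bftheta$ is the decreasing rearrangement of $\bfTheta$, then $s_2,\dots,s_n$ are thus the ordered values of $n-1$ independent uniform variables. For fixed $s$, the index $j$ with $s_{j+1}<s<s_j$ is one plus a binomial variable with parameters $n-1$ and $1-s$. Its reciprocal has mean $(1-s^n)/\{n(1-s)\}$. Hence
\[
\EE\Bigl(\min_{\tau\in\mathcal S_n}\sum_{i=1}^nC^{(i)}_{\tau(i)}\Bigr)=\int_0^1(-\log s)\,\frac{1-s^n}{1-s}\,ds=\sum_{i=1}^n\frac1{i^2}.
\]
\end{exam}

\subsection{Multivariate order statistics}\label{subsec:order}

We finally identify the statistic whose distribution lies behind the integrand in \eqref{eq:main}. Recall that $Z_0=1$. In this section we assume that
\begin{equation}\label{eq:noatoms}
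\bfZ>\bfzero\quad\mbox{and}\quad Z_i/Z_j\mbox{ has no atoms for }0\le i<j\le d.
\end{equation}
This holds, for instance, if $\bfZ$ has a density on $(0,\infty)^d$. Integrability is assumed only where stated.

For $\bfk=(k_0,\dots,k_d)\ge\bfone$ with $|\bfk|=n+1$, we call
\[
\bfY_{\bfk}=\Bigl(\frac{M_{\bfk-\bfe_0}}{M_{\bfk-\bfe_1}},\dots,\frac{M_{\bfk-\bfe_0}}{M_{\bfk-\bfe_d}}\Bigr)
\]
the \textit{order statistic of rank $\bfk$} of $\bfZ^{(1)},\dots,\bfZ^{(n)}$. If $d=1$, the numerator is the product of the $k_1$ largest observations and the denominator is the product of the $k_1-1$ largest. The ratio is then the $k_0$th smallest observation. If $\bfk=\bfone$, the definition is the multiplicative form of the tropical Cramer rule; see \cite{RST05}.

A point $\bfy>\bfzero\in\R^d$ defines the $d+1$ cells
\[
A_j(\bfy)=\{\bm z>\bfzero:\ z_j/y_j>z_l/y_l\mbox{ for all }l\in\{0,\dots,d\}\setminus\{j\}\},\qquad0\le j\le d,
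\]
where $y_0=z_0=1$. Put $\pi_j(\bfy)=\Pr\{\bfZ\in A_j(\bfy)\}$. By \eqref{eq:noatoms}, these probabilities sum to one, and $\pi_0=F$.

On the line, an order statistic keeps its value when a new observation arrives, provided that its rank is updated. The next lemma extends this fact. Its proof uses an exchange argument that is standard in discrete convex analysis; see Murota \cite{Mur03}.

\begin{lemma}\label{lem:update}
Let $\bfZ>\bfzero$, $\bfk\ge\bfone$ and $|\bfk|=n+1$. If $\bfZ^{(n+1)}\in A_j(\bfY_{\bfk})$, then
\[
M_{\bfk+\bfe_j-\bfe_i}=Z_j^{(n+1)}M_{\bfk-\bfe_i},\qquad0\le i\le d.
\]
In particular, $\bfY_{\bfk+\bfe_j}=\bfY_{\bfk}$.
\end{lemma}

\begin{proof}
Put $M_{\bm a}=0$ if $\bm a$ has a negative entry. We first show that, for all $i,l$,
\begin{equation}\label{eq:exchange}
M_{\bfk+\bfe_j-\bfe_i-\bfe_l}\,M_{\bfk-\bfe_j}\le M_{\bfk-\bfe_i}\,M_{\bfk-\bfe_l}.
\end{equation}
This is trivial if $j\in\{i,l\}$ or if the first factor vanishes. Otherwise, let $\alpha$ and $\beta$ be optimal assignments for the two factors on the left. On the vertex set $\{0,\dots,d\}$, draw an arc from $\alpha(r)$ to $\beta(r)$ for each $r\in\{1,\dots,n\}$. The vector of out-degrees minus in-degrees is $2\bfe_j-\bfe_i-\bfe_l$.

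No arc leaves the set of vertices reachable from $j$, so the entries of this vector have a nonpositive sum over that set. The set must therefore contain $i$. Choose a simple directed path from $j$ to $i$, and exchange $\alpha(r)$ and $\beta(r)$ for all arcs $r$ of the path. The resulting assignments have types $\bfk-\bfe_l$ and $\bfk-\bfe_i$, and the product of their values has not changed. This proves \eqref{eq:exchange}.

Write $z_l=Z_l^{(n+1)}$. The hypothesis says that $j$ is the unique maximizer of $l\mapsto z_lM_{\bfk-\bfe_l}$. Together with \eqref{eq:exchange}, it gives
\[
z_lM_{\bfk+\bfe_j-\bfe_i-\bfe_l}\le\frac{z_lM_{\bfk-\bfe_l}}{M_{\bfk-\bfe_j}}\,M_{\bfk-\bfe_i}\le z_jM_{\bfk-\bfe_i},
\]
with equality for $l=j$. The maximum of the left-hand side over $l$ is $M_{\bfk+\bfe_j-\bfe_i}$, as is seen by distinguishing the possible values of $\sigma(n+1)$.
\end{proof}

\begin{theorem}\label{theo:order}
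Suppose that $\bfZ$ satisfies \eqref{eq:noatoms}, and let $\bfk\ge\bfone$ with $|\bfk|=n+1$.
\begin{enumerate}
\item[(i)] The vector $(\pi_0(\bfY_{\bfk}),\dots,\pi_d(\bfY_{\bfk}))$ has the Dirichlet distribution with parameter $\bfk$. In particular, $F(\bfY_{\bfk})$ has the beta distribution with parameters $k_0$ and $n+1-k_0$.
\item[(ii)] If $\bfZ$ is also integrable, then for every measurable $f\ge0$,
\[
\EE\bigl[M_{\bfk-\bfe_0}\,f\{\nabla\varphi_{\bfZ}(1/\bfY_{\bfk})\}\bigr]
=\frac{n!}{\prod_{j=0}^d(k_j-1)!}\int_{K_{\bfZ}}f(\bfp)\,\Lambda_{\bfZ}(\bfp)^{k_0-1}\prod_{j=1}^dp_j^{k_j-1}\,d\bfp.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $M_{\bfk}=\max_lZ_l^{(n+1)}M_{\bfk-\bfe_l}$. Hence $\bfZ^{(n+1)}\in A_j(\bfY_{\bfk})$ if and only if every optimal assignment of type $\bfk$ sends $n+1$ to $j$. By \eqref{eq:noatoms} and independence, this happens for some $j$ almost surely. By exchangeability, the same is true for each of the other $n$ observations. The optimal assignment $\sigma$ of type $\bfk$ is thus almost surely unique.

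If $G$ is a nonnegative symmetric function of $\bfZ^{(1)},\dots,\bfZ^{(n+1)}$, then $\EE(G\ind_{\{\sigma(i)=j\}})$ does not depend on $i$. Summing over $i$, we find
\begin{equation}\label{eq:sym}
\EE(G\ind_{\{\sigma(n+1)=j\}})=\frac{k_j}{n+1}\,\EE(G).
\end{equation}

We treat both parts together, taking $s=0$ for (i) and $s=1$ for (ii). For measurable $\psi\ge0$ put
\[
\mu_{\bfk}(\psi)=\EE\{M_{\bfk-\bfe_0}^s\,\psi(\bfY_{\bfk})\},\qquad
g_j(\bfy)=\EE(Z_j^s\ind_{\{\bfZ\in A_j(\bfy)\}}).
\]
Using independence, Lemma \ref{lem:update} and \eqref{eq:sym}, in this order, we obtain
\begin{align*}
\mu_{\bfk}(g_j\psi)
&=\EE\bigl\{(Z_j^{(n+1)}M_{\bfk-\bfe_0})^s\,\psi(\bfY_{\bfk})\,\ind_{\{\bfZ^{(n+1)}\in A_j(\bfY_{\bfk})\}}\bigr\}\\
&=\EE\bigl\{M_{\bfk+\bfe_j-\bfe_0}^s\,\psi(\bfY_{\bfk+\bfe_j})\,\ind_{\{\sigma(n+1)=j\}}\bigr\}
=\frac{k_j}{|\bfk|}\,\mu_{\bfk+\bfe_j}(\psi).
\end{align*}
This is the recursion of a P\'olya urn, and it holds for every $\bfk\ge\bfone$. Iterating it gives, for any vector $\bfr=(r_0,\dots,r_d)$ of nonnegative integers,
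\begin{equation}\label{eq:polya}
\mu_{\bfk}\Bigl(\prod_{j=0}^dg_j^{r_j}\Bigr)=\mu_{\bfk+\bfr}(1)\,\frac{n!}{(n+|\bfr|)!}\prod_{j=0}^d\frac{(k_j+r_j-1)!}{(k_j-1)!}.
\end{equation}

If $s=0$, then $g_j=\pi_j$ and $\mu_{\bfk+\bfr}(1)=1$. The right-hand side of \eqref{eq:polya} is the moment of order $\bfr$ of the Dirichlet distribution with parameter $\bfk$. Moments determine a distribution on the simplex, so (i) follows.

If $s=1$, then \eqref{eq:noatoms} and dominated convergence show that $\varphi_{\bfZ}$ is differentiable on $(0,\infty)^d$, with $\partial_j\varphi_{\bfZ}(1/\bfy)=g_j(\bfy)\in[0,\EE(Z_j)]$ for $j\ge1$. Take $r_0=0$ in \eqref{eq:polya} and evaluate $\mu_{\bfk+\bfr}(1)=\EE(M_{\bfk+\bfr-\bfe_0})$ by Theorem \ref{theo:main}. This gives (ii) for $f(\bfp)=p_1^{r_1}\cdots p_d^{r_d}$. Both sides of (ii) are integrals of $f$ with respect to finite measures with compact support. These measures have the same moments, so they coincide.
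\end{proof}

\begin{rem}\upshape
Under \eqref{eq:noatoms}, part (i) makes $[\bfzero,\bfY_{\bfk}]$ an exact distribution-free tolerance box. Beta and Dirichlet coverages are classical for the regions of Wald \cite{Wal43} and Tukey \cite{Tuk47}, which are cut off one after another. Here all cells are determined at once by the single point $\bfY_{\bfk}$. This point is equivariant under rescaling of the coordinates, and also under their permutation if $k_1=\dots=k_d$.

If $k_1,\dots,k_d$ stay fixed and $n\to\infty$, then $n\pi_1(\bfY_{\bfk}),\dots,n\pi_d(\bfY_{\bfk})$ converge jointly in distribution to independent gamma variables with shapes $k_1,\dots,k_d$. No domain of attraction condition is needed for this limit.
\end{rem}

\end{document}
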